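# INTERIOR-POINT ALGORITHM FOR LINEAR PROGRAMMING WITH ONE FACTORIZATION PER LARGE BARRIER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full-Newton step methods for linear optimization are analyzed with a barrier update $\theta$ of order $1/\sqrt n$, but they are often run with a constant $\theta$. We construct a search direction that admits every $\theta$ with $n^{-1/2}\le\theta\le 0.9$. It is computed from a single Newton matrix by solving for $k=O(\theta\sqrt n\,\log^{5/2}(2\theta\sqrt n))$ successive right-hand sides, with $O((nk^3+k^5)\log n)$ further operations. In exact real arithmetic, from a strictly feasible and well-centered start with barrier parameter $\mu^0$, a constant $\theta$ gives an $\epsilon$-optimal solution after $O(\log(n\mu^0/\epsilon))$ factorizations, each followed by $O(\sqrt n\log^2 n)$ back-solves. The same bounds hold for convex quadratic programs and monotone complementarity problems. The number of right-hand sides is optimal up to the logarithmic factor. Any method, even a randomized one, that starts on the central path and accesses the problem only through the Newton matrix of that point needs $\Omega(\gamma\sqrt n)$ back-solves to multiply the duality gap by $1-\gamma$, for $\gamma\ge 800/\sqrt n$.

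**Mathematics Subject Classification.** 90C05, 90C51, 90C60.

**Keywords.** Linear programming, interior-point methods, search direction, multiple correctors, large update.

## 1. Introduction

We study the linear optimization (LO) problem

$$\min\{c^Tx : Ax=b,\ x\ge 0\}, \tag{LP}$$

together with its dual

$$\max\{b^Ty : A^Ty+s=c,\ s\ge 0\}, \tag{LD}$$

where $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$ and $c\in\mathbb R^n$.

An iteration of a primal-dual interior-point method multiplies the barrier parameter by $1-\theta$, factorizes a Newton matrix and takes a step [18]. The factorization is normally the expensive part. Solving for a further right-hand side with the same factors, called a *back-solve*, is much cheaper. This raises the question of how large a barrier update one factorization can support.

One line of research changes the right-hand side by an algebraic transformation of the centering equation. It was started by Darvay [6]. Darvay and Takács [7] used another form of the equation and obtained $\theta=1/(12\sqrt n)$. Zaoui, Benterki, Kraria and Raouache [22], whose paper is our starting point, reached $\theta=1/(10\sqrt n)$ with the function $t^{7/4}$. Their experiments use $0.2\le\theta\le0.9$, which their analysis does not cover. With $\theta=0.7$ they observe at most 26 iterations on problems with up to 2000 variables.

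Large-update methods allow a constant $\theta$, but they refactorize many times after each update. Suitable kernel functions give $O(\sqrt n\log n\log(n/\epsilon))$ factorizations in total [2, 17]. The wide-neighborhood method of Ai and Zhang [1] removes the factor $\log n$. Lee and Sidford [14] replace $\sqrt n$ by $\sqrt m$, up to logarithms.

Another line reuses each factorization for several correctors. It includes the methods of Mehrotra [15] and Gondzio [8], and the subspace searches of Jarre and Wechs [9] and Mehrotra and Li [16]. They are effective in practice, but we know of no proof that the admissible update grows in proportion to the number of correctors. Karmarkar's partial updating [12] simulates $K$ short steps with $O(K^2)$ rank-one modifications, at one back-solve each. In that scheme, $k$ back-solves support an update of order $\sqrt{k/n}$, and a constant update takes order $n$ back-solves. That many would suffice to compute the whole inverse.

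Work on dense running time has a different aim, namely matrix multiplication time. It includes the inverse maintenance method of [5] and the recent preprint [23], which combines a nonlinear parametrization of the central path with mirror descent.

We show that $k$ back-solves support an update of order $k/\sqrt n$, up to a power of $\log k$, throughout the range $n^{-1/2}\le\theta\le0.9$. Thus a single factorization can replace the order $\sqrt n$ factorizations that a short-step method uses to halve the duality gap, while the number of back-solves grows only by a factor $O(\log^2n)$. We also show that, from a central point, no way of using its Newton matrix as a black box does better by more than a logarithmic factor.

Several ingredients come from earlier work. The proximity measure is the finite barrier of Bai, El Ghami and Roos [2], and we extend it to infeasible trial points with the smoothing function of Chen, Harker, Kanzow and Smale [4, 10]. Optimizing over all earlier directions is the principle of [9, 16] and, with exponential weights, of totally corrective boosting [20]. Our counting argument is close in spirit to the work of Karmarkar, O'Carroll and Sidford on matrix games [11], where iterates that move little in relative entropy require few matrix-vector products. The lower bound uses rotational invariance as in [3, 21].

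Section 2 recalls the Newton system. Section 3 defines the direction and the algorithm, and Section 4 proves the complexity bounds (Theorem 4.9). Section 5 proves the lower bound (Theorem 5.3), and Section 6 concludes.

## 2. The classical Newton direction for LO

We assume that $\operatorname{rank}A=m<n$ and that (LP) and (LD) have strictly feasible points. Products, quotients, functions and inequalities of vectors are coordinatewise. The all-one vector is $e$, and $\|\cdot\|$ is the Euclidean norm. Arithmetic is exact, and square roots, logarithms and exponentials count as single operations.

For $\mu>0$, the $\mu$-center is the unique solution of

$$Ax=b,\qquad A^Ty+s=c,\qquad xs=\mu e,\qquad x,s>0. \tag{1}$$

At a strictly feasible point, put $v=\sqrt{xs/\mu}$. For $p\in\mathbb R^n$, consider the Newton system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\mu vp. \tag{2}$$

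Its matrix depends on $x$ and $s$, but not on $\mu$ or $p$. The classical direction takes $p=v^{-1}-v$. The directions of [6] and [22] take, respectively,

$$p=2(e-v)\qquad\text{and}\qquad p=\frac{8(v-v^{11/4})}{14v^{7/4}-7e}.$$

The scaled directions $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$ depend linearly on $p$ and satisfy $d_x+d_s=p$. Define the linear map $Q$ by $Qp=d_x-d_s$. Then

$$\|p\|^2-\|Qp\|^2=4d_x^Td_s\ge0. \tag{3}$$

For LO this quantity is zero, but our analysis uses only the inequality. A full step gives

$$x_+=\frac xv(v+d_x),\qquad s_+=\frac sv(v+d_s),\qquad v_+^2=\frac{x_+s_+}{\mu}=(v+d_x)(v+d_s). \tag{4}$$

## 3. The new search direction

Fix $\theta$ with $n^{-1/2}\le\theta\le0.9$, and set

$$K=\theta\sqrt n,\qquad \ell=1+\ln K,\qquad \sigma=4000\,\ell,\qquad \kappa=\frac1{\sqrt{1-\theta}},\qquad \eta=\frac1{72}.$$

The constants are not optimized. All constants hidden in $O(\cdot)$ are absolute. The proximity measure and its threshold are

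$$\Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \psi(t)=\frac{t^2-1}2+\frac{\exp(\sigma(1-t))-1}\sigma,\qquad \tau=n\,\psi(\sqrt\kappa).$$

We have $\psi(1)=\psi'(1)=0$. The function $\psi''(t)=1+\sigma\exp(\sigma(1-t))$ is decreasing, exceeds $1$, and is at most $1+\sigma$ for $t\ge1$. In particular, $\|v-e\|^2\le2\Psi(v)$. Since $\theta/4\le\sqrt\kappa-1\le\theta$ and $\psi(\sqrt\kappa)\le(\kappa-1)/2$, we obtain

$$\frac1{32}\le\tau\le\min\{\sigma K^2,\,2n\}. \tag{5}$$

Also $2\ln(24\sigma K)\le23+4(\ell-1)\le\sigma/144$, so

$$576\,\sigma\tau\le(24\sigma K)^2\le\exp(\sigma/144). \tag{6}$$

To a trial right-hand side $p\in\mathbb R^n$ we attach the vectors

$$g=v+\frac p2,\qquad w=\frac{Qp}2,\qquad h=\sqrt{e+w^2},\qquad \rho=h-g,\qquad \omega=\exp(\sigma\rho).$$

The scaled trial point is $(v+d_x,\,v+d_s)=(g+w,\,g-w)$, and it need not be positive. Adding $\rho$ to both of its parts gives the positive vectors $h+w$ and $h-w$, whose product is $e$. Hence $\rho_i$ is the shift that would center coordinate $i$, and $\omega_i$ is large where a large upward shift is needed.

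We evaluate $p$ by the merit function

$$\Phi(p)=\frac{\|g\|^2-\|w\|^2-n}2+\frac1\sigma\sum_i(\omega_i-1)=\sum_i\left(\frac{\rho_i^2}2-h_i\rho_i+\frac{\omega_i-1}\sigma\right). \tag{7}$$

The function $\|g\|^2-\|w\|^2$ is convex in $p$ by (3), and each $\rho_i$ is convex in $p$. Thus $\Phi$ is smooth and convex on $\mathbb R^n$. Moreover, $\Phi(0)=\Psi(v)$.

The direction is built by one rule: *minimize $\Phi$ over the span of the right-hand sides used so far, and take the resulting vector $\omega$ as the next right-hand side.* The map $Q$ is already known on this span, so the minimization needs no access to $A$.

### 3.1. The algorithm prototype

Let $\delta_j=(200\sigma j)^{-2}$ for $j\ge1$.

**Primal-dual algorithm for LO**

**Input:** an accuracy $\epsilon>0$, an update parameter $\theta\in[n^{-1/2},0.9]$, a number $\mu^0>0$, and a strictly feasible $(x^0,y^0,s^0)$ with $\Psi(\sqrt{x^0s^0/\mu^0})\le\tau$.

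Set $(x,y,s,\mu)=(x^0,y^0,s^0,\mu^0)$. **While** $x^Ts\ge\epsilon$, do the following.

1. Set $\mu=(1-\theta)\mu$ and $v=\sqrt{xs/\mu}$. Factorize the matrix of (2), and put $r_0=v$.
2. **For** $j=1,2,\dots$
   - solve (2) with $p=r_{j-1}$, and put $Z_j=\operatorname{span}(r_0,\dots,r_{j-1})$;
   - find $p_j\in Z_j$ with $\Phi(p_j)\le\min_{Z_j}\Phi+\delta_j$;
   - if $\Phi(p_j)\le\tau/2$, go to step 3, and otherwise put $r_j=\omega(p_j)$.
3. Combine the stored solutions to obtain the solution of (2) for $p=(1-\eta)p_j$. Set $(x,y,s)=(x+\Delta x,\,y+\Delta y,\,s+\Delta s)$.

## 4. Analysis of the algorithm

The first lemma describes the effect of the barrier update.

**Lemma 4.1.** *Let $\bar v>0$ and $\Psi(\bar v)\le\tau$. Then $v=\kappa\bar v$ satisfies*

$$v\ge e/2\qquad\text{and}\qquad\Psi(v)\le35.5\,\tau. \tag{8}$$

*Proof.* By (5) and (6), $\psi(1/2)\ge576\sigma K^2-1>\tau$. Since $\psi$ decreases on $(0,1]$, we get $v\ge\bar v\ge e/2$.

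For $u>0$, the quotient

$$\frac{\psi(1+u)}{u^2}=\int_0^1(1-\xi)\,\psi''(1+\xi u)\,d\xi$$

decreases with $u$. Hence $f(u)=\sqrt{\psi(1+u)}$ is subadditive on $[0,\infty)$, and $f(\lambda u)\le\lambda f(u)$ for $\lambda\ge1$. For $t\ge1$, writing $\kappa t-1=\kappa(t-1)+(\kappa-1)$ gives

$$\sqrt{\psi(\kappa t)}\le\kappa\sqrt{\psi(t)}+\sqrt{\psi(\kappa)}.$$

This also holds for $0<t<1$, because then $t\le\kappa t\le\kappa$ and $\psi$ is convex. Furthermore, $f(\kappa-1)\le(\sqrt\kappa+1)f(\sqrt\kappa-1)$. The triangle inequality now yields

$$\sqrt{\Psi(v)}\le(\kappa+\sqrt\kappa+1)\sqrt\tau .$$

As $\kappa\le\sqrt{10}$, this proves (8). □

In Lemmas 4.2–4.4, 4.6 and 4.7 we assume (8). For $\alpha,\beta>0$, let $D(\alpha,\beta)=\alpha\ln(\alpha/\beta)-\alpha+\beta$.The inequality $\ln t\le t-1$ implies

$$D(\alpha,\beta)\ge(\sqrt\alpha-\sqrt\beta)^2,\qquad D(\alpha,1)\le(\alpha-1)^2. \tag{9}$$

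**Lemma 4.2.** *If $\Phi(p)\le36\tau$, then*

$$\|\sqrt\omega-e\|\le18\sqrt{\sigma\tau},\qquad \omega\le576\,\sigma\tau\,e,\qquad \rho\le e/144 .$$

*Moreover, all entries of $p$, $g$ and $w$ are $O(\tau)$ in absolute value. In particular, $\Phi$ attains its minimum on every subspace.*

*Proof.* By (3), $\|w\|\le\|g-v\|$, so $\|g\|^2-\|w\|^2\ge2v^Tg-\|v\|^2$. Insert this and $g=h-\sigma^{-1}\ln\omega$ into (7). We obtain

$$\Phi(p)\ge v^T(h-e)-\frac12\|v-e\|^2+\frac1\sigma\sum_i\bigl(D(v_i,\omega_i)-D(v_i,1)\bigr).$$

Using (9) and $\|v-e\|^2\le72\tau$, we conclude that

$$v^T(h-e)+\frac1\sigma\sum_iD(v_i,\omega_i)\le\Phi(p)+\|v-e\|^2\le108\,\tau. \tag{10}$$

All terms on the left are nonnegative. Hence $\|\sqrt\omega-\sqrt v\|^2\le108\sigma\tau$. Together with $\|\sqrt v-e\|\le\|v-e\|\le\sqrt{72\tau}$, this proves the first bound. It follows that $\sqrt{\omega_i}\le24\sqrt{\sigma\tau}$, and (6) gives $\rho_i\le1/144$.

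Since $v_i\ge1/2$, inequality (10) also gives $|w_i|\le h_i\le1+216\tau$. From $D(v_i,\omega_i)\ge v_i(\ln v_i-1-\sigma\rho_i)$ we get $-\rho_i\le1+216\tau$. This bounds $g=h-\rho$ and $p=2(g-v)$. The level set is therefore compact, and it contains $0$ by (8). □

Next we show that the stopping test of step 2 guarantees a strictly feasible full step.

**Lemma 4.3.** *Let $\Phi(p)\le\tau/2$. The full step with right-hand side $(1-\eta)p$ is strictly feasible, and $\Psi(v_+)\le\tau$.*

*Proof.* Put $\zeta=\eta v-(1-\eta)\rho$. By (8) and Lemma 4.2, $\zeta\ge0$. The two parts of the new scaled point are

$$(1-\eta)(g\pm w)+\eta v=(1-\eta)(h\pm w)+\zeta>0.$$

Thus $x_+,s_+>0$ by (4). Since $h^2-w^2=e$ and $h\ge e$,

$$v_+^2=(1-\eta)^2e+2(1-\eta)h\zeta+\zeta^2\ge\bigl((1-\eta)e+\zeta\bigr)^2.$$

Consequently, $e-v_+\le(1-\eta)\rho+\eta(e-v)$, and convexity of the exponential gives

$$\exp(\sigma(e-v_+))\le(1-\eta)\,\omega+\eta\exp(\sigma(e-v)).$$

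Convexity of $\|g\|^2-\|w\|^2$ in $p$ gives

$$\|v_+\|^2\le(1-\eta)(\|g\|^2-\|w\|^2)+\eta\|v\|^2.$$

These two estimates show that $\Psi(v_+)\le(1-\eta)\Phi(p)+\eta\Psi(v)\le\tau$. □

The following lemma contains the two facts on which the method rests. While $\Phi$ is large, the next right-hand side is far from the span of the earlier ones. On the other hand, $\sqrt\omega$ can move only as far as the decrease of $\Phi$ allows.

**Lemma 4.4.** *Let $Z$ be a subspace containing $v$, let $p^*$ minimize $\Phi$ on $Z$, and put $\omega^*=\omega(p^*)$. Then:*

*(i)* $\operatorname{dist}(\omega^*,Z)^2\ge2\Phi(p^*)$;

*(ii)* $\|\sqrt{\omega(p)}-\sqrt{\omega^*}\|^2\le\sigma\bigl(\Phi(p)-\Phi(p^*)\bigr)$ *for every $p\in Z$.*

*Proof.* (i) In this part, $g,w,h,\rho,\omega$ are evaluated at $p^*$. Differentiating (7) gives

$$2\nabla\Phi=g-\omega+Q^T\left((\omega-h)\frac wh\right). \tag{11}$$

This vector is orthogonal to $Z$. Let $z$ be the orthogonal projection of $\omega-g$ onto $Z$. By (11), (3) and $|w|\le h$,

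$$\|z\|^2=(\omega-g)^Tz=\left((\omega-h)\frac wh\right)^TQz\le\|\omega-h\|\,\|z\|.$$

Since $g=v+p^*/2$ belongs to $Z$, it follows that

$$\operatorname{dist}(\omega,Z)^2=\|\omega-g\|^2-\|z\|^2\ge\|\omega-h+\rho\|^2-\|\omega-h\|^2=\sum_i\bigl(\rho_i^2-2h_i\rho_i+2\omega_i\rho_i\bigr).$$

Finally, $\sigma\omega_i\rho_i=\omega_i\ln\omega_i\ge\omega_i-1$. By (7), the last sum is at least $2\Phi(p^*)$.

(ii) The function

$$\Lambda(p)=\tfrac12\bigl(\|g(p)\|^2-\|w(p)\|^2\bigr)+(\omega^*)^T\rho(p)$$

is convex and has the same gradient as $\Phi$ at $p^*$. Hence $p^*$ also minimizes $\Lambda$ on $Z$. Directly from the definitions,

$$\Phi(p)-\Phi(p^*)=\Lambda(p)-\Lambda(p^*)+\frac1\sigma\sum_iD\bigl(\omega_i^*,\omega_i(p)\bigr).$$

Now apply (9). □

A sequence whose square roots move little cannot keep leaving its own span. The next lemma makes this precise. Its first step is the classical Rademacher–Menshov argument.

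**Lemma 4.5.** *Let $r_1,\dots,r_k\in\mathbb R^n$ be nonnegative, and let $t_1\le\dots\le t_k\le t_1+S$. Suppose that*

$$\|\sqrt{r_1}-e\|^2\le S,\qquad\|\sqrt{r_j}-\sqrt{r_l}\|^2\le t_j-t_l\quad(l<j).$$

*Then*

$$\sum_{j=2}^k\operatorname{dist}\bigl(r_j,\operatorname{span}(r_1,\dots,r_{j-1})\bigr)\le2\sqrt{kS}+2S(2+\log_2k).$$

*Proof.* Define $\xi\in\mathbb R^n$ by $\xi_i=\max_j|\sqrt{r_{j,i}}-1|$. For $0\le d<\lceil\log_2k\rceil$, consider the family of increments

$$\sqrt{r_{1+(a+1)2^d}}-\sqrt{r_{1+a2^d}},\qquad a=0,1,\dots,$$

whose indices do not exceed $k$. By telescoping, the squared norms in each family sum to at most $S$. The vector of coordinatewise maxima of their absolute values therefore has norm at most $\sqrt S$.

The binary expansion of $j-1$ writes $\sqrt{r_j}-\sqrt{r_1}$ as a sum of at most one increment from each family. Hence

$$\|\xi\|\le(1+\lceil\log_2k\rceil)\sqrt S\le(2+\log_2k)\sqrt S. \tag{12}$$

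Apply Gram–Schmidt orthonormalization to $r_1,\dots,r_k$. Call the resulting vectors $u_j$, with $u_j=0$ if $r_j$ lies in the span of its predecessors. The $j$-th distance equals $u_j^T(r_j-r_{j-1})$. The numbers $\lambda_i=\sum_ju_{j,i}^2$ satisfy $\lambda_i\le1$ and $\sum_i\lambda_i\le k$. Also,

$$|r_{j,i}-r_{j-1,i}|\le2(1+\xi_i)\,\bigl|\sqrt{r_{j,i}}-\sqrt{r_{j-1,i}}\bigr|.$$

The Cauchy–Schwarz inequality over all pairs $(i,j)$ bounds the sum of the distances by

$$2\left(\sum_i\lambda_i(1+\xi_i)^2\right)^{1/2}\left(\sum_{j=2}^k\|\sqrt{r_j}-\sqrt{r_{j-1}}\|^2\right)^{1/2}\le2\bigl(\sqrt k+\|\xi\|\bigr)\sqrt S.$$

Together with (12), this proves the lemma. □

We can now count the back-solves.

**Lemma 4.6.** *Step 2 terminates after $O(\ell^2\sqrt\tau)$ passes.*

*Proof.* Suppose that the stopping test fails for $j=1,\dots,k$. Let $\phi_j=\min_{Z_j}\Phi$, and let $\omega_j^*$ be the vector $\omega$ at a minimizer. By (5), $\delta_j\le\tau/(100j^2)$. Hence

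$$35.5\,\tau\ge\phi_1\ge\dots\ge\phi_k\ge0.49\,\tau,\qquad\Phi(p_j)\le36\,\tau.$$

Lemma 4.2 thus applies to every $p_j$ and to every exact minimizer. With Lemma 4.4(ii), it gives

$$\|r_j-\omega_j^*\|\le48\sqrt{\sigma\tau}\;\|\sqrt{r_j}-\sqrt{\omega_j^*}\|\le48\,\sigma\sqrt{\tau\delta_j}\le0.24\sqrt\tau .$$

By Lemma 4.4(i),

$$\operatorname{dist}(r_j,Z_j)\ge\sqrt{0.98\,\tau}-0.24\sqrt\tau\ge\tfrac12\sqrt\tau. \tag{13}$$

For $l<j$, both $p_l$ and $p_j$ belong to $Z_j$. Comparing each with the minimizer on $Z_j$ by Lemma 4.4(ii), we find

$$\|\sqrt{r_j}-\sqrt{r_l}\|^2\le2\sigma(\phi_l+\delta_l-\phi_j)+2\sigma\delta_j\le t_j-t_l,$$

where

$$t_j=2\sigma\Bigl(2\sum_{a<j}\delta_a-\phi_j\Bigr).$$

Here $t_k-t_1\le72\sigma\tau$. Also $\|\sqrt{r_1}-e\|^2\le324\sigma\tau$ by Lemma 4.2. So Lemma 4.5 applies with $S=324\sigma\tau$. Since $r_1,\dots,r_{j-1}\in Z_j$, inequality (13) yields

$$k-1\le72\sqrt{k\sigma}+1296\,\sigma\sqrt\tau\,(2+\log_2k).$$

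Therefore $k=O(\sigma\sqrt\tau\log(\sigma\sqrt\tau))$, which is $O(\ell^2\sqrt\tau)$ by (5). □

For the subspace minimizations we use Vaidya's cutting-plane method [19] in the following form. Given a box of radius $R$ in $\mathbb R^d$ and a number $0<r\le R/2$, it generates $O(d\log(dR/r))$ query points, using $O(d^3)$ operations per point. For each point it receives a half-space whose boundary passes through that point. At the end, the intersection of the box with these half-spaces contains no ball of radius $r$.

**Lemma 4.7.** *If step 2 makes $k$ passes, then steps 2 and 3 can be carried out with $k$ back-solves and $O((nk^3+k^5)\log n)$ other operations.*

*Proof.* Maintain an orthonormal basis of $Z_j$ and its image under $Q$. This costs $O(nj)$ operations per pass. The value and gradient of the restriction of $\Phi$ to $Z_j$ then cost $O(nj)$ operations.

By Lemma 4.2 and (11), both $\|p\|$ and $\|\nabla\Phi(p)\|$ are $n^{O(1)}$ on the level set $\{\Phi\le36\tau\}$. Moreover, $\min_{Z_j}\Phi+\delta_j\le36\tau$ and $1/\delta_j=n^{O(1)}$. Hence the set of acceptable points $p_j$ lies in a box of radius $n^{O(1)}$ and contains a ball in $Z_j$ of radius $n^{-O(1)}$.

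Run Vaidya's method with gradient cuts, stopping if a gradient vanishes. A cut at an unacceptable point removes no acceptable point. Thus the best of the $O(j\log n)$ query points is acceptable. Pass $j$ costs $O(j(nj+j^3)\log n)$ operations, and step 3 costs $O(nk)$. □

The proximity measure also controls the duality gap.

**Lemma 4.8.** *If $\Psi(\sqrt{xs/\mu})\le\tau$, then $x^Ts\le\kappa n\mu$.*

*Proof.* The function $u\mapsto\psi(\sqrt u)$ is convex. With $v=\sqrt{xs/\mu}$, Jensen's inequality gives

$$\psi(\|v\|/\sqrt n)\le\Psi(v)/n\le\psi(\sqrt\kappa).$$

Since $\psi$ increases on $[1,\infty)$, it follows that $\|v\|^2\le\kappa n$. □

**Theorem 4.9.** *Let $n^{-1/2}\le\theta\le0.9$ and $0<\epsilon\le n\mu^0$. Suppose that the starting point is strictly feasible and $\Psi(\sqrt{x^0s^0/\mu^0})\le\tau$, as holds at the $\mu^0$-center. Then all iterates are strictly feasible, and the algorithm reaches $x^Ts<\epsilon$ within*

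$$\left\lceil\frac1\theta\ln\frac{4n\mu^0}\epsilon\right\rceil$$

*iterations. Each iteration uses one factorization,*

$$k=O\Bigl(\min\bigl\{\theta\sqrt n\,\log^{5/2}(2\theta\sqrt n),\ \sqrt n\,\log^2n\bigr\}\Bigr)$$

*back-solves, and $O((nk^3+k^5)\log n)$ other operations. If the starting point is the $\mu^0$-center, the first iteration multiplies the duality gap by at most $\sqrt{1-\theta}$.*

*Proof.* By Lemmas 4.1, 4.6 and 4.3, each iteration terminates, preserves strict feasibility and restores $\Psi\le\tau$. Its cost follows from (5) and Lemmas 4.6 and 4.7.

By Lemma 4.8, after $i$ iterations

$$x^Ts\le\kappa n\mu^0(1-\theta)^i<4n\mu^0\exp(-\theta i).$$

This proves the iteration bound. Taking $i=1$ in the first inequality proves the last assertion. □

**Corollary 4.10.** *Under the same starting condition, Theorem 4.9 holds for the monotone complementarity problem*

$$s=Hx+q,\qquad x,s\ge0,\qquad x^Ts=0,$$

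*where $H+H^T$ is positive semidefinite. It also holds for minimizing $c^Tx+\frac12x^THx$ under the constraints of (LP), where $H$ is symmetric and positive semidefinite.*

*Proof.* In the first case, replace the first two equations of (2) by $\Delta s=H\Delta x$. In the second, replace them by $A\Delta x=0$ and $A^T\Delta y+\Delta s=H\Delta x$. Both systems are uniquely solvable and give $\Delta x^T\Delta s=\Delta x^TH\Delta x\ge0$. The analysis used only linearity, $d_x+d_s=p$, (3) and (4). □

**Remark 4.11.** For $x^0=s^0=e$, the bound in [22] is of order $\sqrt n\log(n/\epsilon)$ iterations. With $\theta=0.9$, Theorem 4.9 gives $\lceil\frac{10}9\ln(4n/\epsilon)\rceil$.

For dense problems with $m=\Theta(n)$, forming and factorizing the Newton matrix by conventional methods costs order $n^3$ operations. All remaining work in our iteration costs $n^{5/2}\log^{O(1)}n$. In this setting, iterations of the two algorithms have asymptotically the same cost.

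We do not claim a better dense running time than the methods based on fast matrix multiplication [5, 23]. When $m$ is much smaller than $n$, the method of [14] needs fewer solves than ours, although it changes the matrix throughout.

## 5. A matching lower bound

Consider problems with $c=e$ and $b=Ae$, so that $(x,y,s)=(e,0,e)$ is the center for $\mu=1$. Let $L=\ker A$. The feasible pairs are the nonnegative vectors $x\in e+L$ and $s\in e+L^\perp$. They satisfy

$$x^Ts=e^Tx+e^Ts-n. \tag{14}$$

At this center, a back-solve returns $(d_x,d_s)=(P_Lp,\,p-P_Lp)$, where $P_L$ is the orthogonal projector onto $L$.

A *one-matrix method* knows $m$ and $n$, and obtains further information only from these answers. It may choose its right-hand sides adaptively and at random, and its other computation is unrestricted. It finally outputs a pair $(x,s)$, which need not be close to the central path. The first iteration of our algorithm is such a method.

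### 5.1. Two random families of problems

Let $800/\sqrt n\le\gamma\le1$, and put

$$N=\lfloor\gamma\sqrt n/800\rfloor,\qquad M=n-6N-1.$$

Divide the coordinates into six blocks of sizes $M,N,N,N,N,2N+1$. Define an isometric embedding $J:\mathbb R\times\mathbb R^N\times\mathbb R^N\to\mathbb R^n$ by

$$J(t,\alpha,\beta)=\left(\frac{te}{\sqrt M},\ \frac\alpha{\sqrt2},\ -\frac\alpha{\sqrt2},\ \frac\beta{\sqrt2},\ -\frac\beta{\sqrt2},\ 0\right).$$

Let $E$ and $F$ be independent, uniformly random subspaces of $\mathbb R^{2N+1}$. In **family I**, their dimensions are $N+1$ and $N$. In **family II**, they are $N$ and $N+1$. Fix a subspace $G$ of $\{u\in\mathbb R^M:e^Tu=0\}$ of dimension $\lceil n/2\rceil-3N-1$. Set

$$L=J(E)\oplus\{(u,z,z,0,0,f):u\in G,\ z\in\mathbb R^N,\ f\in F\}.$$

The sum is orthogonal, and $m=\lfloor n/2\rfloor$ in both families. The subspace $F$ serves only to make the dimensions agree.

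**Lemma 5.1.** *In family I, with probability at least $0.9$, every feasible pair with $x^Ts\le(1-\gamma)n$ satisfies $e^Tx<e^Ts$. In family II, the same holds with $e^Tx>e^Ts$.*

*Proof.* In family I, the intersection of $E$ with $\{\beta=0\}$ is almost surely a line. By rotational invariance, it is distributed as the line spanned by a standard Gaussian vector $(z_0,z)\in\mathbb R\times\mathbb R^N$.

The event $|z_0|<1/16$ has probability less than $0.05$. By Markov's inequality, so does the event $\|z\|_1>16N$. Hence, with probability at least $0.9$, the subspace $E$ contains a vector $(-\sqrt M,\alpha,0)$ with $\|\alpha\|_1\le256N\sqrt M$. Then

$$\bar x=e+J(-\sqrt M,\alpha,0)+\frac1{\sqrt2}(0,|\alpha|,|\alpha|,0,0,0)$$

is primal feasible, and

$$e^T\bar x=6N+1+\sqrt2\,\|\alpha\|_1\le370N\sqrt n<\gamma n/2.$$

Applying (14) to $\bar x$ and any dual feasible $s$ gives $n-e^Ts\le e^T\bar x<\gamma n/2$. If $x^Ts\le(1-\gamma)n$, then (14) also gives

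$$(n-e^Tx)+(n-e^Ts)\ge\gamma n.$$

Therefore $e^Tx<e^Ts$.

In family II, $E^\perp$ is uniformly random of dimension $N+1$. The space $L^\perp$ contains $J(E^\perp)$ and all vectors $(0,0,0,z,z,0)$. The same argument applies with the roles of $x,s$ and of $\alpha,\beta$ exchanged. □

### 5.2. The number of right-hand sides

**Lemma 5.2.** *If a one-matrix method makes $k\le N/26$ back-solves, the distributions of its output in the two families have total variation distance at most $0.2$.*

*Proof.* Condition on the random choices of the method. A back-solve can be simulated by one product with $P_E$ and one with $P_F$. We reveal both products.

Consider $E$ after $j$ products, and let $Y$ be the span of their arguments and results. This space is invariant under $P_E$, and $P_E$ is known on it. We may therefore assume that the next argument $u$ is a unit vector orthogonal to $Y$. If the actual argument lies in $Y$, we reveal an extra product of this form.

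We claim that almost surely $\dim Y=2j$ and $\dim(E\cap Y)=j$, and that, given all answers so far, $E\cap Y^\perp$ is a uniformly random subspace of $Y^\perp$, independent of $F$. Assume this for $j$. Then

$$P_Eu=tu+\sqrt{t(1-t)}\,u',$$

where $u'$ is a uniform unit vector in $Y^\perp\cap u^\perp$, independent of $t$, and

$$t\sim\operatorname{Beta}\left(\frac{\dim E-j}2,\ \frac{2N+1-\dim E-j}2\right).$$

Almost surely $0<t<1$, so $E$ and $E^\perp$ each meet $\operatorname{span}(u,u')$ in a line. Orthogonal maps that fix $Y$, $u$ and $u'$ pointwise preserve the prior distribution and all the answers. This proves the claim for $j+1$.

Only the law of $t$ differs between the families. With $\nu=(N-j)/2$, the two laws are $\operatorname{Beta}(\nu+\frac12,\nu)$ and $\operatorname{Beta}(\nu,\nu+\frac12)$. Their density ratio is $\sqrt{t/(1-t)}$. Writing $\chi=\Gamma'/\Gamma$ for the increasing digamma function, their relative entropy in either order is

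$$\tfrac12\bigl(\chi(\nu+\tfrac12)-\chi(\nu)\bigr)\le\tfrac12\bigl(\chi(\nu+1)-\chi(\nu)\bigr)=\frac1{N-j}.$$

The same holds for $F$. By the chain rule, the relative entropy between the two complete records is at most $2k/(N-k)\le0.08$. Pinsker's inequality bounds their total variation distance by $0.2$. □

**Theorem 5.3.** *Let $800/\sqrt n\le\gamma\le1$ and $m=\lfloor n/2\rfloor$. Suppose that a one-matrix method makes at most $k$ back-solves and, on every problem of this size with $c=e$ and $b=Ae$, returns with probability at least $3/4$ a feasible pair with $x^Ts\le(1-\gamma)n$. Then*

$$k>\frac1{26}\left\lfloor\frac{\gamma\sqrt n}{800}\right\rfloor .$$

*Proof.* By Lemma 5.1, the output satisfies $e^Tx<e^Ts$ with probability at least $0.65$ in family I and at most $0.35$ in family II. If $k\le N/26$, this contradicts Lemma 5.2. □

Since $\sqrt{1-\theta}\le1-\theta/2$, we may apply Theorem 4.9 with $\theta=2\gamma$. For $800/\sqrt n\le\gamma\le0.45$, the worst-case number of back-solves that a one-matrix method needs to multiply the gap by $1-\gamma$ therefore lies between

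$$\Omega(\gamma\sqrt n)\qquad\text{and}\qquad O\bigl(\gamma\sqrt n\,\log^{5/2}(\gamma\sqrt n)\bigr).$$

## 6. Conclusion

We have given a full-step method that admits the constant barrier updates used in the experiments of [22], with one factorization per update. For $n^{-1/2}\le\theta\le0.9$, the update $\theta$ costs about $\theta\sqrt n$ back-solves. Up to logarithms, this is the least possible for a method that starts at a center and uses only its Newton matrix.

The lower bound concerns a single matrix and does not restrict methods that refactorize. Our constants are large, and we report no numerical experiments. It remains open whether the logarithmic factor can be removed, and whether the subspace minimizations can be made cheap enough for large sparse problems.
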